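# Asymptotically minimax estimation of a Hölder cure curve when the smooth cure model is unknown

Claude

*Autonomous unpublished manuscript*

An analysis of survival data with a cured fraction usually starts with a choice between the mixture model, the promotion time model and their relatives. We show that, asymptotically, this choice can be avoided. Suppose that the cure probability, as a function of $d$ covariates, ranges over a known Hölder ball of any order $s>0$, that censoring is conditionally independent, and that follow-up is sufficient. The hazard is an unknown function of time, covariates and cure probability, with more than $s$ bounded derivatives in the last two. Under regularity conditions we construct one estimator whose maximum integrated squared risk is, in each such model, $1+o(1)$ times the minimax risk of an oracle who knows the model, the baseline, the censoring law and the design. The proof transfers decision procedures in both directions between cure data and Gaussian white noise. The transfer covers bounded Lipschitz losses integrated over the covariates, costs arbitrarily little in sample fraction and in risk, and does not require $s>d/2$. Adaptation to the model can fail for losses at a single point. The estimator needs superpolynomial computation, and the convergence is not claimed to be uniform over models.

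**Keywords:** Adaptive estimation, Gaussian white noise, Minimax risk, Mixture cure model, Promotion time cure model.

## 1. Introduction

In many clinical studies some of the patients never experience the event of interest. A main object of such a study is the cure curve $\pi(x)$, the probability that a patient with covariates $x$ is cured. The data also contain the times of the failures that do occur. How much those times say about $\pi$ depends on the model.

Two families of models are in common use. The mixture model [1] has population survival function $\pi(x)+\{1-\pi(x)\}S_0(t|x)$, and a spline version was developed in [2]. The promotion time model [3] has population survival function

$$\exp\{-\theta(x)F(t)\}=\pi(x)^{F(t)},\tag{1}$$

where $F$ is a distribution function. The transformation models of [4] replace the exponential by another link.

Chen and Du [5] estimated a nonparametric $\theta$ in (1) by smoothing splines and obtained its convergence rate. A local polynomial method with parametric $F$ is given in [6], and minimax rates for the related nonparametric Cox model are in [7]. All of these assume the model. The conditional Kaplan–Meier estimator of [8] does not, but its variance can exceed the model-based one by an arbitrarily large factor.

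In the simulations of [5], each of the two models gave the smaller mean squared error when it was the true one. The authors advised fitting both and left a theoretical comparison open. They also described as difficult the extension of inference theory from spline regression to cure models.

We address both questions for losses integrated over the covariates. We assume a known Hölder ball of order $s$, sufficient follow-up, and the regularity conditions of §2.1. Theorem 2.1 gives a single estimator that attains the minimax integrated squared risk of the correct model, including the constant. The correct model need not be on any list: it can be any regular relation, smoother than $s$, between the cure probability and the hazard. Theorem 2.2 treats general bounded Lipschitz integrated losses. Both follow from Theorem 2.3, which moves procedures between cure data and Gaussian white noise with arbitrarily small slack.

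The closest earlier results are of two kinds. When the likelihood is known, regression is equivalent to white noise in Le Cam's sense for $s>d/2$; see [9, 10] for $d=1$ and [11] for multivariate Gaussian regression. That equivalence covers all bounded losses, and in one dimension it fails at $s=1/2$ [12]. Sharp constants for a known likelihood are in [13]. When the likelihood is partly unknown, there are results for unknown error densities [14] and unknown variances [15]. Matrix shrinkage gives exact adaptation over Sobolev ellipsoids in a multivariate Gaussian model [16]. We know of no earlier result on exact adaptation to an unspecified smooth likelihood, or on a transfer of general integrated risks at every smoothness.

The proofs borrow several tools:

- the Poisson representation of [17, 18];
- deconvolution estimates of integral functionals [19, 20];
- hold-out selection [21];
- Aalen's least squares estimator [22], localized as in [23];
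- an elementary form of Bony's linearization [24].

Section 2 gives the model in §2.1, local estimators in §2.2, the decision problems in §2.3 and the theorems in §2.4. Section 3 compares the two standard models, and Section 4 is a discussion. All proofs are in Appendix A.

## 2. Methods

### 2.1. Model

We observe independent copies $(Y_i,\delta_i,X_i)$, $i=1,\dots,n$, of $Y=\min(T,C)$, $\delta=1\{T\le C,\,T<\infty\}$ and $X\in\mathcal X=[0,1]^d$. A cured subject has $T=\infty$.

Fix $s,R>0$ and nondegenerate compact intervals $\mathcal U'\subset\mathcal U\subset(0,1)$, with $\mathcal U'$ in the interior of $\mathcal U$. Let $\mathcal H$ consist of the functions $\pi:\mathcal X\to\mathcal U'$ whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $R$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $R$. This class is known throughout. It is convex and compact in the supremum norm. Write $\|\cdot\|$ for the $L_2(\mathcal X)$ norm, and put

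$$r=\lfloor s\rfloor+1,\qquad \epsilon_n=n^{-s/(2s+d)},\qquad N=n\epsilon_n^2=n^{d/(2s+d)}.$$

A *cure model* $\mathcal M=(\nu,\lambda,G,p)$ consists of an atomless probability measure $\nu$ on $(0,\infty)$, a measurable hazard density $\lambda$, the censoring law $G(t|x)=P(C\ge t|X=x)$, and the density $p$ of $X$. It specifies $P(T>t|X=x)=S(t|x,\pi(x))$, where

$$S(t|x,u)=\exp\Big\{-\int_0^t\lambda(v,x,u)\,d\nu(v)\Big\},\qquad S(\infty|x,u)=u\quad(u\in\mathcal U).\tag{2}$$

We assume the following for all $t$ in a set $\mathcal T$ with $\nu(\mathcal T)=1$.

**A1.** The function $\lambda$ is positive and $r$ times continuously differentiable in $(x,u)\in\mathcal X\times\mathcal U$. It is bounded, together with these derivatives, uniformly in $(t,x,u)$. The first two $u$-derivatives of $\log\lambda$ exist and are uniformly bounded.

**A2.** $T$ and $C$ are independent given $X$. The functions $p$ and $G(t|\cdot)$ are continuous, and $p(x)G(t|x)\ge p_0$ for a constant $p_0>0$.

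The last requirement expresses sufficient follow-up. No cure threshold has to be specified, and $\lambda$ need not be smooth in time.

**Example 2.1 (Promotion time and transformation models).** *Model (1) with continuous $F$ has $\nu=F$ and $\lambda=-\log u$. More generally, A1 holds for $S=\Psi\{\Psi^{-1}(u)F(t)\}$ if $\Psi$ is smooth, $\Psi(0)=1$, $\Psi'<0$, and the range of $\Psi$ contains $\mathcal U$.* □

**Example 2.2 (Mixture models).** *Let $S=u+(1-u)S_0(t)^{\varrho(x)}$, where $S_0$ is a continuous proper survival function and $\varrho\in C^r$ is positive. Then A1 holds when $\nu$ has survival function $S_0^{\varrho_0}$ with $0<\varrho_0<\min\varrho$.* □

Let $y(t,x,u)=p(x)G(t|x)S(t|x,u)$. The information about the cure probability is

$$I(x,u)=\int(\partial_u\log\lambda)^2\lambda\,y\,d\nu,\qquad I_\pi(x)=I(x,\pi(x)).\tag{3}$$

It is continuous by dominated convergence. It is positive because $\int\partial_u\lambda\,d\nu=-1/u$.

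### 2.2. Local estimation

Partition $\mathcal X$ into $M=h^{-d}$ cubes $c$ of side $h$, with centres $x_c$. Let $\langle f\rangle_c$ be the average of $f$ over $c$. Let $\phi_c$ be a basis of the polynomials of degree less than $r$, rescaled from a fixed basis, with first entry 1 and $\langle\phi_c\phi_c^\top\rangle_c=\mathbf I$. Write $\Pi_M$ for the $L_2$ projection onto these piecewise polynomials.

Take a sample whose size is Poisson with mean $mM$, and put

$$A_c(t)=m^{-1}\sum_{X_i\in c}\phi_c(X_i)\phi_c(X_i)^\top1\{Y_i\ge t\}.$$

Let $A_c^-(t)$ be its inverse if its smallest eigenvalue is at least $1/\log n$, and zero otherwise.

Let $\mathcal D$ be the countable set of finite sums of products of two factors: the indicator of a time interval with rational or infinite endpoints, and a polynomial in $x$ with rational coefficients. For a weight $g\in\mathcal D$ define

$$\hat b_c=m^{-1}\sum_{X_i\in c}\delta_i\,g(Y_i,X_i)A_c^-(Y_i)\phi_c(X_i),\qquad \hat\mu^g_M(x)=\phi_c(x)^\top\hat b_c\quad(x\in c).$$

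This estimates $\mu^g(x)=\Lambda_g(x,\pi(x))$, where $\Lambda_g(x,u)=\int g(t,x)\lambda(t,x,u)\,d\nu(t)$.

Put $\psi(z)=\exp\{-\max(z,0)\}$. In every model $\psi(\mu^1)=\pi$, so $\psi(\hat\mu^1_M)$ is always a valid estimator. A better weight has smaller variance, but it estimates an unknown transform of $\pi$. We combine the two, with a fine resolution $M_1$ and a coarse resolution $M_2$:

$$\hat\mu^g_{M_1}-\hat\mu^g_{M_2}+\psi(\hat\mu^1_{M_2}).\tag{4}$$

If $\partial_u\Lambda_g$ is close to one, then $\mu^g$ and $\pi$ have almost the same fine-scale variation. Their difference can therefore be estimated at the coarse scale, with little added variance.

### 2.3. Inference

Let actions $a$ lie in a standard Borel space, which may depend on $n$. An *integrated loss* is a sequence

$$L_n(a,\pi)=\int_{\mathcal X}\ell_n(a,x,\pi(x))\,dx,$$

where $\ell_n$ is measurable and, for a constant $\bar\ell$ and all real $u,v$,

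$$0\le\ell_n\le\bar\ell,\qquad|\ell_n(a,x,u)-\ell_n(a,x,v)|\le\bar\ell\,|u-v|/\epsilon_n.\tag{5}$$

Truncated $L_q$ errors on the scale $\epsilon_n$, with $q\ge1$, are examples. So is a truncated sum of the length of a point-wise interval and its distance from $\pi(x)$, on the same scale. This assesses intervals across the function, in the spirit of [25]. Procedures may be randomized.

For a continuous $w>0$, the white noise experiment $\mathcal W_n(w)$ observes

$$dV(x)=\pi(x)\,dx+\{nw(x)\}^{-1/2}dW(x),$$

where $W$ is a Brownian sheet. We write $\mathcal R_w(\rho,\pi)$ and $\mathcal R_{\mathcal M}(\rho,\pi)$ for the risk of a procedure $\rho$ in $\mathcal W_n(w)$ and in the cure model, respectively.

A white noise procedure is applied to cure data in three steps.

1. Simulate $\exp(\kappa_0N)$ artificial paths $V$ around (4), with randomly chosen weights and resolutions. Here $\kappa_0$ is a small constant.
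2. Apply the procedure to each path.
3. Estimate the loss of each action from held-out patients, and keep the best action.

The proof shows that, with high probability, the list contains an exact draw from the white noise experiment. The last step does almost as well as that draw without identifying it.

### 2.4. Asymptotic properties

For $\Theta\subset\mathcal H$, let

$$\mathcal R_n^*(\mathcal M,\Theta)=\inf_{\tilde\pi}\sup_{\pi\in\Theta}E_{\mathcal M,\pi}\|\tilde\pi-\pi\|^2.$$

The infimum is over all estimators, which may use $\nu,\lambda,G$ and $p$.

**Theorem 2.1.** *Let $\Theta\subset\mathcal H$ be nonempty and convex. There are estimators $\hat\pi_n$, depending only on $\Theta$ and the constants defining $\mathcal H$, such that for every model $\mathcal M$ satisfying A1–A2,*

$$\sup_{\pi\in\Theta}E_{\mathcal M,\pi}\|\hat\pi_n-\pi\|^2\le\mathcal R_n^*(\mathcal M,\Theta)+o(\epsilon_n^2).$$

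*For $\Theta=\mathcal H$ we have $\mathcal R_n^*\asymp\epsilon_n^2$, so the ratio of the left side to $\mathcal R_n^*$ tends to one.*

*Suppose instead that A2 holds, that $\pi\in\mathcal H$, and that the true hazard density merely has Hölder norm of order $s$ in $x$ bounded uniformly in $t$. Then the risk of $\hat\pi_n$ is still $O(\epsilon_n^2)$.*

In particular, the maximum risk of $\hat\pi_n$ over $\mathcal H$ is asymptotically no larger than that of the estimator of [5] in Example 2.1, and no larger than that of [2] in Example 2.2.

**Theorem 2.2.** *Fix an integrated loss, nonempty sets $\Theta_n\subset\mathcal H$, $\gamma\in(0,1)$ and $p_0>0$. There are procedures $\hat\rho_n$, based on $n$ observations and not depending on the model, such that for every $\mathcal M$ satisfying A1–A2 with this $p_0$,*

$$\sup_{\pi\in\Theta_n}\mathcal R_{\mathcal M}(\hat\rho_n,\pi)\le\inf_\rho\sup_{\pi\in\Theta_n}\mathcal R_{\mathcal M}(\rho,\pi)+\gamma+o(1).$$

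*The infimum is over procedures that know $\mathcal M$ and use $\lfloor(1-\gamma)n\rfloor$ observations.*

Both theorems rest on the following comparison of risk functions.

**Theorem 2.3.** *Fix an integrated loss and $\gamma\in(0,1)$.*

*(a) Fix $p_0>0$ and, for $k=1,2,\dots$, procedures $\rho_{k,n}$ in experiments $\mathcal W_n(w_k)$. There are procedures $\hat\rho_n$, based on $n$ cure observations and not depending on the model, such that for every $k$ and every $\mathcal M$ satisfying A1–A2 with this $p_0$,*

$$\limsup_n\ \sup_{\pi\in\mathcal H:\ I_\pi\ge(1+\gamma)w_k}\{\mathcal R_{\mathcal M}(\hat\rho_n,\pi)-\mathcal R_{w_k}(\rho_{k,n},\pi)\}\le\gamma.$$

*(b) Let $\mathcal M$ satisfy A1–A2, let $\alpha>0$, and let $\rho_n$ be procedures based on $\lfloor\alpha n\rfloor$ cure observations. For each continuous $w>0$ there are procedures $\hat\rho_n$ in $\mathcal W_n(w)$, which may depend on $\mathcal M$, such that*

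$$\limsup_n\ \sup_{\pi\in\mathcal H:\ w\ge(1+\gamma)\alpha I_\pi}\{\mathcal R_w(\hat\rho_n,\pi)-\mathcal R_{\mathcal M}(\rho_n,\pi)\}\le\gamma.$$

Note that no relation between $s$ and $d$ is required.

## 3. Comparison of the promotion time and mixture models

By Theorem 2.3, the attainable integrated risks depend on a model only through its information (3). We can therefore compare models by comparing informations.

**Proposition 3.1.** *Consider model (1) and a mixture model from Example 2.2. Suppose that at a covariate value $x$ they have the same $p$, $G$ and population survival curve, with cure probability $u=e^{-\theta}$. Then*

$$1<\Big\{\frac{\sinh(\theta/2)}{\theta/2}\Big\}^2\le\frac{I_{\rm prom}(x,u)}{I_{\rm mix}(x,u)}\le e^{\theta}\Big\{\frac{\sinh(\theta/2)}{\theta/2}\Big\}^2.$$

*The lower bound is attained when there is no censoring.*

At a cure probability of 20%, one patient under the promotion time model is thus worth between about 1.2 and 6.2 patients under the mixture model.

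The gain over the unweighted estimator can be much larger. By Lemma A.2, the counterpart of $I$ for $\psi(\hat\mu_M^1)$ is the reciprocal Greenwood variance $\{u^2\int(\lambda/y)\,d\nu\}^{-1}$. Suppose that everyone is followed through part of the failure period and only a fraction $q$ through the rest. As $q\to0$ this quantity is $O(q)$, whereas $I_{\rm prom}$ and $I_{\rm mix}$ stay bounded away from zero.

Integration over the covariates cannot be dropped, even when there are only two candidate models.

**Proposition 3.2.** *There are a promotion time model, a mixture model, two-point sets $\Theta_n\subset\mathcal H$, and a loss $\ell_n(a,x_0,\pi(x_0))$ satisfying (5), such that for small $\gamma$ no procedures satisfy the conclusion of Theorem 2.2 in both models.*

## 4. Discussion

Under A1–A2, knowing the correct cure model does not lower the minimax integrated squared risk to first order. The worst-case error comes from fine-scale variation in the cure curve. Where that variation is present, it is repeated over many small regions and reveals how the failure times should be weighted. A single local bump provides no such repetition, which explains Proposition 3.2.

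The results have several limits. The class $\mathcal H$ is known. The bounds are informative for subclasses whose minimax risk has order $\epsilon_n^2$, and the exact constant needs a model smoother than the cure curve. Convergence is uniform in $\pi$ for each fixed model, but is not asserted uniformly over models. Finally, the list in §2.3 is too long to compute, so the theorems do not displace the practical advice of [5] for moderate samples. A computable estimator with the same guarantee, perhaps based on (4) with an estimated weight, remains to be found.

## Appendix A. Proofs

Constants $K$ may depend on the model, but not on $n$, $\pi$ or the cube. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $W_2$ for quadratic Wasserstein distance. For $q>0$ put $M(q)=\lceil(qN)^{1/d}\rceil^d$.

Since $\mathcal H$ is compact, a limit statement uniform in $\pi$ need only be checked along subsequences with $\pi_n\to\pi_0$ uniformly. We fix such a sequence and write $\pi$ for $\pi_n$.

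We use independent samples of Poisson size, with total mean at most a fixed fraction, less than one, of $n$. They can be cut from the first $n-\lceil n/\log n\rceil$ observations, except on an event of exponentially small probability. On that event we take a fixed action, and we ignore it below. The remaining observations are used only in §A.6.

### A.1. Simulation and selection

Say that a sample *validates* if, for each $b>0$, one can specify $\sigma>0$ and compute a random function $Z_n$, both without knowing the truth, such that:

- **(V1)** The restrictions of $Z_n$ to the cubes of a partition with $M\ge N$ are independent.
- **(V2)** There are nonrandom functions $\bar\pi_n$ with $\limsup\|\bar\pi_n-\pi\|_\infty/\epsilon_n\le b$, such that $\{Z_n(x_n)-\bar\pi_n(x_n)\}/\epsilon_n\Rightarrow\mathcal N(0,\sigma^2)$ for every sequence $x_n$.

Let $D$ be observed data and $V$ a target observation. A *simulator* is a Markov kernel $\mathsf S(\cdot|D)$ that does not depend on the truth. Its *cost* at a given truth is

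$$\inf E\,\mathrm{KL}\{\mathcal L(V|D)\,\|\,\mathsf S(\cdot|D)\}.$$

The infimum is over couplings of $D$ and $V$, which may depend on the truth.

**Lemma A.1.** *Suppose that a validating sample independent of $D$ is available, and let $\gamma>0$. There is $\kappa>0$, depending only on $\gamma$, $\bar\ell$ and the map $b\mapsto\sigma$, with the following property. Given simulators and procedures $\rho_n$ based on $V$, there are procedures based on $D$ and the validating sample whose risk exceeds that of $\rho_n$ by at most $\gamma+o(1)$, along every sequence of truths with cost eventually at most $\kappa N$.*

*Proof.* By scaling assume $\bar\ell=1$. Take $b=\gamma/7$.

*Estimating the loss.* Choose a real even Schwartz function $\chi$ with compactly supported Fourier transform $\hat\chi$, such that $\int\chi=1$ and $\int|z\chi(z)|\,dz\le b$. Let $\tilde\chi$ have Fourier transform $\hat\chi(\omega)e^{\sigma^2\omega^2/2}$, and put $B=\|\tilde\chi\|_1<\infty$. The convolution of $\tilde\chi$ with the $\mathcal N(0,\sigma^2)$ density is $\chi$. With $f_{a,x}(z)=\ell_n(a,x,\epsilon_nz)$, define

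$$\hat L(a)=\int(f_{a,x}*\tilde\chi)\{Z_n(x)/\epsilon_n\}\,dx.$$

The functions $f_{a,x}*\tilde\chi$ are bounded by $B$ and are $B$-Lipschitz. Also $|f_{a,x}*\chi-f_{a,x}|\le b$. Weak convergence is uniform over such bounded Lipschitz functions, so (V2) gives

$$\sup_a|E\hat L(a)-L_n(a,\pi)|\le2b+o(1).$$

Put $\kappa_0=b^2/(4B^2)$. By (V1) and Hoeffding's inequality, $P\{|\hat L(a)-E\hat L(a)|>b\}\le2e^{-2\kappa_0N}$ for each $a$.

Draw $V_1,V_2,\dots$ independently from $\mathsf S(\cdot|D)$ and set $a_j=\rho_n(V_j)$. Select a minimizer of $\hat L(a_j)$ over $j\le J=\lceil e^{\kappa_0N}\rceil$. The candidates are independent of $Z_n$. By a union bound, the selected loss is at most $\min_{j\le J}L_n(a_j,\pi)+6b+o(1)$ with probability tending to one.

*Finding an exact draw in the list.* This step is the argument of [17, 18]. Take a coupling within 1 of the cost and condition on $D$. Put $P=\mathsf S(\cdot|D)$, $Q=\mathcal L(V|D)$ and $f=dQ/dP$. Let $\tau_j$ be the arrival times of an independent unit Poisson process, and let $j^*$ minimize $\tau_j/f(V_j)$.

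The points $(\tau_j/f(V_j),V_j)$ with $f(V_j)>0$ form a Poisson process of intensity $\mathrm{Leb}\otimes Q$. Hence $V_{j^*}\sim Q$, independently of the minimum $\tau^*$, which is standard exponential. Given both, $j^*-1$ is Poisson with mean at most $\tau^*f(V_{j^*})$. Jensen's inequality gives

$$E(\log j^*|D)\le E_Q\log(1+f)\le\mathrm{KL}(Q\|P)+1.$$

With $\kappa=b\kappa_0$, Markov's inequality yields $P(j^*>J)\le b+o(1)$. Since $V_{j^*}$ has the law of $V$, the expected loss of $a_{j^*}$ is the risk of $\rho_n$. The total excess is at most $7b+o(1)$. □

### A.2. The local estimators

Let $b_c$ be the coefficient vector of $\Pi_M\mu^g$ on $c$. Let $v^g(x)=\int(g^2\lambda/y)\,d\nu$, evaluated at $u=\pi_0(x)$. Let $\hat v_c$ be $m^{-1}$ times the sum, over $X_i\in c$, of the squared first entries of $\delta_ig(Y_i,X_i)A_c^-(Y_i)\phi_c(X_i)$.

**Lemma A.2.** *Fix $g\in\mathcal D$. Suppose that $M\to\infty$, $mM\le n$, and $m\ge n^\iota$ for some $\iota>0$.*

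*(i) On each cube, $\hat\mu_M^g-\mu^g=m^{-1/2}\phi_c^\top\xi_c+\mathrm{rem}_c$. The $\xi_c$ are independent and centred, $E|\xi_c|^4\le K$, and $E\|\mathrm{rem}_c\|_\infty^4\le Kh^{4s}$. This part also holds under the weaker assumptions at the end of Theorem 2.1.*

*(ii) If also $M\asymp N$ and $mM\asymp n$, then uniformly in $c$,*

$$W_2\{\sqrt m(\hat b_c-b_c),\ \mathcal N(0,v^g(x_c)\mathbf I)\}\to0,\qquad\hat v_c-v^g(x_c)\to0\ \text{ in probability}.$$

*Proof.* For $t\in\mathcal T$, the matrix $A_c(t)$ dominates the same sum over the subjects who are at risk throughout $\mathcal T$. The mean of that sum is at least $p_0(\min\mathcal U)\mathbf I$. Apply Bernstein's inequality to its entries and to the number of subjects. Outside an event of probability $Ke^{-m/K}$, the cube contains at most $Km$ subjects, and $A_c^-(t)=A_c(t)^{-1}$ has norm at most $K$ for all $t\in\mathcal T$. Since $\|A_c^-\|\le\log n$ always, the exceptional event contributes less than any power of $1/n$ to the moments below.

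Project in $x$ to write

$$g(t,x)\lambda(t,x,\pi(x))=\phi_c(x)^\top b_c(t)+e(t,x),\qquad\langle e(t,\cdot)\phi_c\rangle_c=0.$$

The left side has bounded Hölder norm of order $s$, so $|e|\le Kh^s$. Also $b_c=\int b_c(t)\,d\nu$.

Let $\mathsf M_i$ be the counting process martingale of subject $i$, with the sample size and the covariates known at time zero. Then

$$\hat b_c-b_c=m^{-1/2}\xi_c+\int A_c^-z_c\,d\nu-\int1\{A_c^-(t)=0\}\,b_c(t)\,d\nu,\tag{6}$$

where

$$\xi_c=m^{-1/2}\sum_{X_i\in c}\int g(t,X_i)A_c^-(t)\phi_c(X_i)\,d\mathsf M_i(t),$$

$$z_c(t)=m^{-1}\sum_{X_i\in c}\phi_c(X_i)e(t,X_i)1\{Y_i\ge t\}.$$

Off the exceptional event the last term of (6) vanishes, the middle term is at most $Kh^s$, and the optional variation of $\xi_c$ is at most $K$. Burkholder's inequality and $\|\Pi_M\mu^g-\mu^g\|_\infty\le Kh^s$ give (i).

For (ii), take any sequence of cubes with $x_c\to x_0$, and put $y_0(t)=y(t,x_0,\pi_0(x_0))$. For $t\in\mathcal T$ we have $A_c(t)\to y_0(t)\mathbf I$ in probability. The vector $h^{-s}z_c(t)$ has variance $O(1/m)$ and mean $h^{-s}\langle\phi_c\,e\,(y-y_0)\rangle_c\to0$. Since $\sqrt m\,h^s=O(1)$, dominated convergence shows that the middle term of (6) is $o_P(m^{-1/2})$.

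In the same way, the predictable variation of $\xi_c$ tends to $v^g(x_0)\mathbf I$. Its jumps are $O(m^{-1/2}\log n)$. Rebolledo's theorem [26, Theorem II.5.1] states that martingales with vanishing jumps and a deterministic limiting predictable variation are asymptotically normal, and that their optional variation has the same limit. The first diagonal entry of the optional variation is $\hat v_c$. Bounded fourth moments strengthen weak convergence to convergence in $W_2$. □

**Lemma A.3.** *If $\Lambda\in C^r(\mathcal X\times\mathcal U)$, then uniformly in $x$ and $\pi\in\mathcal H$,*

$$(\Pi_M-\mathrm{id})\{\Lambda(\cdot,\pi)\}=\partial_u\Lambda(\cdot,\pi)\,(\Pi_M\pi-\pi)+o(h^s).$$

*Proof.* On a cube write $\pi=P+e$, where $P$ is the Taylor polynomial at $x_c$ of degree $\lceil s\rceil-1$, so that $|e|\le Kh^s$. For small $h$ the values of $P$ lie in $\mathcal U$, and

$$\Lambda(x,\pi(x))=\Lambda(x,P(x))+\partial_u\Lambda(x_c,\pi(x_c))\,e(x)+o(h^s).$$

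The first term has bounded $C^r$ norm. It is therefore within $O(h^r)=o(h^s)$ of a polynomial of degree less than $r$. The operator $\Pi_M-\mathrm{id}$ annihilates such polynomials and is bounded in the supremum norm, uniformly in $M$. Finally, $(\Pi_M-\mathrm{id})e=\Pi_M\pi-\pi$, and $\partial_u\Lambda$ is uniformly continuous. □

**Lemma A.4.** *Fix $\beta\in(0,1)$. An observation from $\mathcal W_n(\beta w)$ validates. So does a Poisson cure sample of mean size $\beta n$, with a construction that depends on the model only through $p_0$.*

*Proof.* Take $M=M(q)$ with $q\ge1$ large.

In white noise, project the observation with $\Pi_M$. The bias is at most $Kq^{-s/d}\epsilon_n$. The variance at each point is known and is $O(\epsilon_n^2)$. On each cube add a multiple, depending on $x$, of an independent standard normal $\zeta_c$, to raise the variance to $\sigma^2\epsilon_n^2$.

For cure data put $\bar\pi_n=\psi(\Pi_M\mu^1)$. Since $\mu^1=-\log\pi$, the bias is at most $Kq^{-s/d}\epsilon_n$ with $K$ free of the model. Moreover $\int(\lambda/S)\,d\nu=1/u-1$, so $\pi_0^2v^1\le1/p_0$. Choose $\sigma$ with $\sigma^2\epsilon_n^2\ge\sup|\phi_c|^2/(p_0m)$ for all $n$, and set

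$$Z_n=\psi(\hat\mu_M^1)+\big\{\sigma^2\epsilon_n^2-\psi(\hat\mu_M^1)^2\,\hat v_c|\phi_c|^2/m\big\}_+^{1/2}\zeta_c\quad\text{on }c.$$

Poisson sampling gives (V1). Lemma A.2(ii) and the delta method give (V2). □

### A.3. Proof of Theorem 2.3(a)

Choose $\beta\in(0,1/2)$ with $(1-\beta)(1-2\beta)(1+\gamma)>1$. Take a main sample $D$ of mean size $(1-2\beta)n$ and a validating sample of mean size $\beta n$. The target is the pair consisting of $k$ and a path from $\mathcal W_n(w_k)$. The procedure to be transferred applies $\rho_{k,n}$ to the path.

By Lemmas A.1 and A.4, it suffices to give one simulator, free of the model and of $k$, whose cost is $o(N)$ whenever $I_{\pi_0}\ge(1+\gamma)w_k$.

*The simulator.* A *tuning* consists of an index $k$, a weight $g\in\mathcal D$, positive rationals $q_1,q_2$, and a polynomial $\omega$ with rational coefficients. Write $w=w_k$, $M_i=M(q_i)$ and $\Pi=\Pi_{M_1}$. Let $\tilde\pi$ be (4) plus $(M_1/n)^{1/2}\omega(x_c)\phi_c^\top\zeta_c$ on each fine cube, where the $\zeta_c$ are independent standard normal vectors. Output $k$ and the path defined by

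$$\sqrt w\,dV=\sqrt w\,\tilde\pi\,dx+n^{-1/2}(\sqrt\beta\,\Pi+\mathrm{id}-\Pi)\,dW.\tag{7}$$

Enumerate the tunings and use the $j$th with probability $2^{-j}$. The cost of this mixture exceeds the cost of the $j$th tuning by at most $j\log2$. It is thus enough to find, for each $\kappa>0$, one fixed tuning with cost eventually at most $\kappa N$.

*The cost.* In (7), replace $\sqrt w\,\tilde\pi$ by $\sqrt w\,\pi+\Xi$. Here $\Xi=\{(1-\beta)M_1/n\}^{1/2}\phi_c^\top\zeta_c'$ on $c$, with standard normal vectors $\zeta_c'$ independent of each other and of $W$. The result is an exact draw from $\mathcal W_n(w)$. For any coupling of $\zeta'$ with $(D,\zeta)$, the Gaussian shift formula and the joint convexity of $\mathrm{KL}$ bound the cost by

$$\frac n{2\beta}\,E\|\sqrt w(\tilde\pi-\pi)-\Xi\|^2.\tag{8}$$

Write $\tilde\pi-\pi=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where

$$\begin{aligned}
\Delta_1&=\hat\mu^g_{M_1}-\Pi\mu^g+(M_1/n)^{1/2}\omega(x_c)\phi_c^\top\zeta_c,\\
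\Delta_2&=\Pi\mu^g-\mu^g,\\
\Delta_3&=\mu^g-\Pi_{M_2}\mu^g+\psi(\Pi_{M_2}\mu^1)-\pi,\\
\Delta_4&=\Pi_{M_2}\mu^g-\hat\mu^g_{M_2}+\psi(\hat\mu^1_{M_2})-\psi(\Pi_{M_2}\mu^1).
\end{aligned}$$

Lemma A.3, applied to $\Lambda_g$ and to $\Lambda_1=-\log u$, gives

$$\Delta_3=\{1-\partial_u\Lambda_g(\cdot,\pi)\}(\Pi_{M_2}\pi-\pi)+o(\epsilon_n).$$

Use Lemma A.2(ii) to bound $\Delta_4$ and to couple $\zeta_c'$ with $\Delta_1$, independently over cubes. With $K$ free of $g,q_1,q_2,\omega$, we obtain

$$\begin{aligned}
\limsup\epsilon_n^{-2}E\|\Delta_4\|^2&\le Kq_2(\|v^g\|_\infty+\|v^1\|_\infty),\\
\limsup\epsilon_n^{-2}\|\Delta_3\|^2&\le Kq_2^{-2s/d}\|1-\partial_u\Lambda_g(\cdot,\pi_0)\|_\infty^2,\\
\limsup\epsilon_n^{-2}\|\Delta_2\|^2&\le K_g\,q_1^{-2s/d},\\
\limsup\epsilon_n^{-2}E\|\sqrt w\Delta_1-\Xi\|^2&\le Kq_1\Big\|\Big\{\frac{wv^g}{1-2\beta}+w\omega^2\Big\}^{1/2}-\sqrt{1-\beta}\Big\|_\infty^2.
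\end{aligned}$$

*Choice of tuning.* Let $g^*=y\,\partial_u\log\lambda/I$, evaluated at $u=\pi_0(x)$. By (3),

$$\partial_u\Lambda_{g^*}(x,\pi_0(x))=1,\qquad v^{g^*}=1/I_{\pi_0}.$$

The map $x\mapsto g^*(\cdot,x)$ is continuous into $L_2(\nu)$. Approximate it by Bernstein polynomials in $x$, and their coefficients by rational step functions. This shows that $\mathcal D$ approximates $g^*$ in $L_2(\nu)$, uniformly in $x$. Since $\partial_u\lambda$ and $\lambda/y$ are bounded, both identities can be met to any uniform accuracy by some $g\in\mathcal D$.

Now choose the tuning in the following order.

1. Take $q_2$ so that the first bound is small whenever $v^g\le1+1/I_{\pi_0}$.
2. Take such a $g$ so that the second bound is small and $(1-\beta)/w-v^g/(1-2\beta)>0$. The choice of $\beta$ permits this.
3. Take $q_1$ so that the third bound is small.
4. Take $\omega$ uniformly close to the square root of the positive function in step 2, so that the fourth bound is small.

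Since $n\epsilon_n^2=N$, the bound (8) is eventually below $\kappa N$. □

### A.4. Proof of Theorem 2.3(b)

Choose $\beta>0$ with $1+\beta<(1-2\beta)(1+\gamma)$. By adding independent Gaussian noise, split the observation into independent observations with weights $(1-2\beta)w$, $\beta w$ and $\beta w$. Call them the main, pilot and validating observations.

The target is a Poisson cure sample of mean size $n'=(1+\beta)\alpha n$. With probability tending to one it contains $\lfloor\alpha n\rfloor$ observations, to which $\rho_n$ can be applied. By Lemmas A.1 and A.4, it suffices to simulate it at cost at most $\kappa N$, for any given $\kappa>0$.

*Local expansions.* Let $M=M(q)$ with $q\ge1$, and $m=n'/M$. On a cube $c$, let $\tilde\pi$ be the projection of the pilot observation if its values lie in $\mathcal U$, and a constant in $\mathcal U$ otherwise. Put

$$e=\sqrt m(\pi-\tilde\pi)=\phi_c^\top\bar e+\sqrt m(\pi-\Pi_M\pi),$$

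where $\bar e=\langle e\phi_c\rangle_c$. Gaussian tail bounds give $E\|e\|_\infty^4\le K$ for large $n$, the norm being taken on $c$.

Condition on the pilot. Let $Q$ and $P$ be the laws of the Poisson sample in $c$ under $\pi$ and $\tilde\pi$, and put $\tilde I=I(x_c,\tilde\pi(x_c))$. Up to a term free of $u$, one observation $O$ has log likelihood

$$l(O,u)=\delta\log\lambda(Y,X,u)-\int_0^Y\lambda(t,X,u)\,d\nu.$$

By A1 it has two bounded $u$-derivatives. The likelihood ratio of $u$ to $v$ is therefore bounded, and equals $1+(u-v)\dot l(O,v)+O\{(u-v)^2\}$ uniformly. Given $X=x$ and under $v$, the score $\dot l$ has mean zero and variance $I(x,v)/p(x)$. Define

$$H=\tilde I^{-1}m^{-1/2}\sum_{X_i\in c}\phi_c(X_i)\,\dot l(O_i,\tilde\pi(X_i)).$$

This is a compound Poisson sum with jumps $O(m^{-1/2})$, and the expansion gives its mean and covariance. For each fixed $B$, uniformly on $\|e\|_\infty\le B$, we get:

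- $\mathrm{KL}(Q\|P)=\frac12\tilde I\langle e^2\rangle_c+o(1)$;
- the law of $H$ under $Q$ is within $o(1)$ of $\mathcal N(\bar e,\tilde I^{-1}\mathbf I)$ in $W_2$;
- the law of $H$ under $P$ is within $o(1)$ of $\mathcal N(0,\tilde I^{-1}\mathbf I)$ in $W_2$.

For every $e$, both $\mathrm{KL}(Q\|P)$ and $E_Q|H|^2$ are at most $K(1+\|e\|_\infty^2)$.

*The simulator.* The main observation yields

$$\sqrt m\,M\int_c\phi_c\,(dV-\tilde\pi\,dx)\sim\mathcal N(\bar e,\Sigma),\qquad\Sigma=\frac{(1+\beta)\alpha}{1-2\beta}\langle\phi_c\phi_c^\top/w\rangle_c.$$

If $\tilde I^{-1}\mathbf I-\Sigma$ is positive semidefinite, add independent normal noise with that covariance. By the choice of $\beta$, this is the case for large $n$ on $\|e\|_\infty\le B$. In either case call the resulting vector $Z$.

Fix $\sigma_0>0$ and let $\tilde H=H+\sigma_0\zeta$, with $\zeta$ an independent standard normal vector. The simulator draws $z\sim\mathcal N(Z,\sigma_0^2\mathbf I)$ and then draws a sample from $P(\cdot|\tilde H=z)$, independently over cubes. It does not use $\pi$.

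*The cost.* Couple $Z$ optimally in $W_2$ with a copy $H'$ of $H$ under $Q$. Draw $z\sim\mathcal N(H',\sigma_0^2\mathbf I)$, and then draw a sample from $Q(\cdot|\tilde H=z)$. This sample has law $Q$. By the chain rule and convexity, the conditional cost of the cube is at most

$$\frac{E|H'-Z|^2}{2\sigma_0^2}+\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_{\tilde H}\|P_{\tilde H}).\tag{9}$$

Suppose that $\|e\|_\infty\le B$. The first term is $o(1)$. For the last term, pass to subsequences on which $\bar e$ and $\tilde I$ converge. Lower semicontinuity of $\mathrm{KL}$ under weak convergence gives, uniformly,

$$\mathrm{KL}(Q_{\tilde H}\|P_{\tilde H})\ge\frac{\tilde I|\bar e|^2}{2(1+\sigma_0^2\tilde I)}-o(1).$$

Since $\langle e^2\rangle_c\le|\bar e|^2+Kmh^{2s}$, the bound (9) is at most $K(mh^{2s}+\sigma_0^2|\bar e|^2)+o(1)$.

For every $e$, (9) is at most $K_{\sigma_0}(1+\|e\|_\infty^2)$, which is uniformly integrable. Average over the pilot, sum over cubes, and let $B\to\infty$ after $n\to\infty$. The total cost is at most

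$$K(q^{-2s/d}+\sigma_0^2q)N+o(N).$$

Take $q$ large and then $\sigma_0$ small. These choices do not depend on $\pi$. □

### A.5. Proof of Theorem 2.2

Enumerate the pairs $(\mathcal B_k,w_k)$, where $\mathcal B_k$ belongs to a countable base of open supremum-norm balls in $\mathcal H$ and $w_k$ is a positive polynomial with rational coefficients. Let $r_n(w,\Theta')$ be the minimax risk over $\Theta'$ in $\mathcal W_n(w)$, taken to be zero if $\Theta'$ is empty. Let $\rho_{k,n}$ attain $r_n(w_k,\Theta_n\cap\mathcal B_k)$ within $1/n$. Define $\hat\rho_n$ by Theorem 2.3(a), with $\gamma/2$ in place of $\gamma$.

Now fix a model. We have $(1-\gamma)(1+\gamma/2)^2<1$, the function $I$ is continuous, and $\mathcal H$ is compact. Hence there are finitely many $k$ whose balls cover $\mathcal H$ and for which

$$(1-\gamma)(1+\gamma/2)I_\pi\le w_k\le I_\pi/(1+\gamma/2)\qquad(\pi\in\mathcal B_k).\tag{10}$$

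The right inequality gives, with the maximum over these $k$,

$$\sup_{\Theta_n}\mathcal R_{\mathcal M}(\hat\rho_n,\pi)\le\max_kr_n(w_k,\Theta_n\cap\mathcal B_k)+\gamma/2+o(1).\tag{11}$$

The left inequality allows Theorem 2.3(b), with $\alpha=1-\gamma$ and tolerance $\gamma/2$, to be applied to nearly minimax procedures that know $\mathcal M$. Each $r_n$ in (11) is therefore at most their minimax risk plus $\gamma/2+o(1)$. □

### A.6. Proof of Theorem 2.1

*Removing the slack in sample size.* For an integer $j\ge2$, apply §A.5 with $\Theta_n=\Theta$, $\gamma=p_0=1/j$ and

$$\ell_n(a,x,u)=\min\{(a(x)-u)^2/\epsilon_n^2,\ 4j^2\}.$$

Call the resulting estimator $\tilde\pi^{(j)}$.

For this loss, a convex set $\Theta'$ and $t\ge1$, we claim that $r_n(w,\Theta')\le t^2r_n(t^2w,\Theta')$. Fix $\bar\pi\in\Theta'$. The observation $\bar\pi\,dx+(dV-\bar\pi\,dx)/t$ has weight $t^2w$ and drift $\bar\pi+(\pi-\bar\pi)/t\in\Theta'$. Estimate this drift and invert the affine map. The loss is multiplied by at most $t^2$, which proves the claim.

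Use the claim in (11) with $t^2=1/(1-\gamma)$. By (10), Theorem 2.3(b) now applies to $t^2w_k$ with $\alpha=1$. For a fixed model and all large $j$, the maximum truncated risk of $\tilde\pi^{(j)}$ is thus at most

$$\frac{\epsilon_n^{-2}\mathcal R_n^*+\gamma/2}{1-\gamma}+\frac\gamma2+o(1).$$

*Removing the truncation.* Let $\pi^{(1)}=\psi(\hat\mu^1_{M(1)})$, computed from a Poisson sample of mean size $n/2$. It may reuse the data above. Lemma A.2(i) gives $\sup_xE|\pi^{(1)}(x)-\pi(x)|^4\le K\epsilon_n^4$. In particular $\mathcal R_n^*\le K\epsilon_n^2$.

Obtain $\pi^{(j)}$ by clipping $\tilde\pi^{(j)}$ to the interval $\pi^{(1)}\pm j\epsilon_n$. Where $|\pi^{(1)}-\pi|\le j\epsilon_n$, its error is at most $\min(|\tilde\pi^{(j)}-\pi|,2j\epsilon_n)$. Elsewhere its squared error is at most $4|\pi^{(1)}-\pi|^4/(j\epsilon_n)^2$. Hence, for each large fixed $j$,

$$\sup_\Theta E\|\pi^{(j)}-\pi\|^2\le\mathcal R_n^*+\{K/j+o(1)\}\epsilon_n^2.\tag{12}$$

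*Choosing $j$.* From the reserved observations take a Poisson sample of mean size $n/(2\log n)$. This fails with probability smaller than any power of $1/n$. Compute $Z=\psi(\hat\mu^1_M)$ with $M=M(\log n)$. Lemma A.2(i) and Taylor's formula give

$$Z-\pi=-\pi\,m^{-1/2}\phi_c^\top\xi_c+\mathrm{rem},\qquad E\|\mathrm{rem}\|^2\le K(h^{2s}+m^{-2})=o(\epsilon_n^2).$$

The $\xi_c$ are independent and centred. So the inner product of the leading term with any fixed unit vector has second moment at most $K/(mM)\le K\log n/n$.

Let $\hat\pi_n$ be the function closest to $Z$ among $\pi^{(j)}$, $1\le j\le\log n$. Let $\eta$ be the largest absolute inner product of $Z-\pi$ with a normalized nonzero difference of two candidates, or zero if there is none. The candidates are independent of $Z$, so

$$E\eta^2\le K(\log n)^3/n+o(\epsilon_n^2)=o(\epsilon_n^2).$$

By the choice of $\hat\pi_n$,

$$\|\hat\pi_n-\pi\|^2-\|\pi^{(j)}-\pi\|^2\le2\eta\,\|\hat\pi_n-\pi^{(j)}\|.$$

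The triangle inequality then gives $\|\hat\pi_n-\pi\|\le\|\pi^{(j)}-\pi\|+2\eta$. Combine this with (12), and let $n\to\infty$ and then $j\to\infty$. This proves the first assertion. The case $j=1$ uses only Lemma A.2(i), and it proves the last assertion.

Finally, the expansion in §A.4 bounds the divergence between the $n$-sample laws under $\pi$ and $\pi'$ by $Kn\|\pi-\pi'\|^2$. The class $\mathcal H$ contains a hypercube of $M(1)$ disjoint smooth bumps, each with height a small multiple of $\epsilon_n$. Adjacent vertices have bounded divergence and squared distance of order $\epsilon_n^2/N$. Assouad's lemma [27, Theorem 2.12] gives $\mathcal R_n^*(\mathcal M,\mathcal H)\ge\epsilon_n^2/K$. □

### A.7. Proofs of Propositions 3.1 and 3.2

*Proposition 3.1.* The derivative $\partial_u\log\lambda$ equals $-1/(u\theta)$ in the promotion time model and $-1/\{(1-u)S\}$ in the mixture model. By (3),

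$$\frac{I_{\rm prom}}{I_{\rm mix}}=\frac{(1-u)^2}{u^2\theta^2}\cdot\frac{\int G\,d(1-S)}{\int GS^{-2}\,d(1-S)}.$$

The last factor is at most one. Since $G$ decreases and $S^{-2}$ increases, Chebyshev's association inequality shows that it is at least $\int d(1-S)\big/\int S^{-2}d(1-S)=u$, with equality when $G\equiv1$. It remains to note that $(1-u)^2/u=4\sinh^2(\theta/2)$. □

*Proposition 3.2.* Take a uniform design, no censoring, and $u$ in the interior of $\mathcal U'$. Choose $F$ and a covariate-free $S_0$ so that the two models have the same law $P_0$ at $\pi\equiv u$. Let $x_0$ be an interior point, and let $f$ be a small smooth bump with $f(0)>0$. Put

$$f_n(x)=\epsilon_nf\{N^{1/d}(x-x_0)\},\qquad\Theta_n=\{u+f_n,\ u-f_n\}.$$

For $a=\pm1$ use the loss $\min[1,\{a(u-\pi(x_0))\}_+/\{f(0)\epsilon_n\}]$. On $\Theta_n$ it is the indicator of a wrong sign.

In model $j=1,2$, the log likelihood ratios to $P_0$ are $\pm H_j-\sigma_j^2/2+o_{P_0}(1)$, where $H_j=\sum_if_n(X_i)\dot l_j(O_i,u)$ and $\sigma_j^2$ is its limiting variance. By Lindeberg's theorem $(H_1,H_2)$ is asymptotically normal. The limit is nonsingular because $1/S$ is not constant. The likelihood ratios and their limits have mean one, so the ratios are uniformly integrable.

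Let $\Phi$ be the standard normal distribution function. The average risk over $\Theta_n$ of any decision $a$ in model $j$ is therefore

$$\Phi(-\sigma_j)+E_0\big[e^{-\sigma_j^2/2}\,|\sinh H_j|\,1\{a\ne\operatorname{sign}H_j\}\big]+o(1).$$

On the event $H_1H_2<0$, the decision disagrees with at least one of the signs. The two excess terms consequently sum to at least

$$E_0\big[\min_je^{-\sigma_j^2/2}|\sinh H_j|\;1\{H_1H_2<0\}\big],$$

which has a positive limit not depending on $\gamma$. An oracle with $\lfloor(1-\gamma)n\rfloor$ observations attains maximum risk $\Phi(-\sqrt{1-\gamma}\,\sigma_j)+o(1)$ by using the sign of its score. For small $\gamma$, the conclusion of Theorem 2.2 therefore fails in at least one of the two models. □
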